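# Safe and Stable Control from Invalid Certificates via Trajectory Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion planners guided by a learned Lyapunov barrier function often behave well, although the learned function is not a valid certificate and no terminal set is imposed. We prove that sampling itself can supply the missing guarantee. Take any accessible, invertible analytic plant in discrete time, with arbitrary measurable constraints and nonnegative costs. The controller samples a $T$-step plan from the constrained Gibbs distribution, applies its first input and replans. If the partition function at the initial state is at least $e^{-\ell T}$, then feasibility is lost within $L$ steps with probability at most $MLe^{-cT}$. The constants do not depend on the constraints, the cost or the certificate. The exponential order is optimal, whereas exact optimization can become infeasible after two steps at every horizon. For a certificate that fails on a set of volume $\epsilon$, the failure rate is of order $\epsilon^{\lfloor T/N\rfloor}$, with $N$ determined by the plant. We also show that the log-partition function is an exact multistep barrier function at most levels. This leads to a fixed-horizon controller that almost surely satisfies the constraints forever, at nearly optimal regularized cost. For linear plants with symmetric convex constraints, a polynomial horizon suffices.

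## 1 Introduction

A planner can impose safety and Lyapunov decrease on every step that it sees. The difficulty is that a plan which obeys these constraints may lead to a state from which no such plan exists. Excluding this event, known as establishing *recursive feasibility*, is what turns finite-horizon planning into closed-loop safety and stability.

**Model Predictive Control.** The standard solution is to make each plan end in a known invariant set [2]. Without such a set, feasibility can be lost [3]. It is recovered for long horizons when the cost attracts optimal plans to a controllable steady state, under cost-controllability or dissipativity assumptions [4, 5]. These assumptions are hard to check for learned constraints and costs.

**Certificate-Based Method.** A valid control Lyapunov barrier function (CLBF) provides an admissible input at every safe state [6]. A learned one is usually valid only on most states. Almost Lyapunov theory [7] and statistical analyses of learned certificates [8] handle the remaining states through regularity. Cheng, Tang and Yang [1] use a learned CLBF to guide the sampling of whole trajectories. For a smooth certificate and a Lipschitz policy, they state a decay bound with an additive term of order $\epsilon^{1/n}$, where $\epsilon$ is the volume of the violation set. That bound does not involve the horizon. It therefore does not explain their observations that longer sampled plans are safer and that sampling produces better certificates.

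**Contribution.** We show that the weighted volume of feasible plans is itself a certificate, and that a sampler follows it automatically.

- A lower bound on this volume at the initial state alone gives safety and stability for a time exponential in the horizon, whatever certificate was learned (Theorem 3.2).
- The horizon amplifies an almost valid certificate: violation volume $\epsilon$ gives a failure rate of order $\epsilon^{\lfloor T/N\rfloor}$ (Theorem 3.3).
- Most level sets of the volume are exactly controlled invariant over $N$ steps (Theorem 3.4). Enforcing a level gives guarantees for all time and nearly optimal cost (Theorem 3.5).
- For linear plants, the required horizon is polynomial in the dimension and the problem parameters (Theorem 3.6).

Table 1 compares the assumptions.

**Related Work.** Gibbs distributions over plans and their linear recursion come from path-integral and linearly solvable control [9, 10]. They underlie model-based diffusion [11]. Recent work studies their optimality properties [12] and their sampling cost [13]. As $T\to\infty$, our sampler is related to a Markov chain conditioned to survive forever. The convergence theory of such chains [14] uses mixing conditions and constants that depend on the constraints. We assume no mixing or irreducibility, and our constants are uniform over all constraints. Volumes of futures or of safe actions have been proposed as objectives [15] and as safety measures [16]. Random inputs have been used to characterize reach-avoid sets [17], and their link with accessibility is classical [18, Ch. 7]. Our proofs also borrow Doob's telescoping change of measure, last-exit decompositions and Malliavin's integration by parts.

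*Table 1: Routes to closed-loop guarantees.*

| Method | Certificate needed | Other main hypothesis | Guarantee |
|---|---|---|---|
| MPC with terminal set [2] | invariant set | initial feasibility | all time |
| MPC without terminal set [4, 5] | none | structure of the cost | all time |
| Almost Lyapunov [1, 7] | violations of small volume | regular closed loop | decay up to a buffer |
| Sampling (Theorem 3.2) | none | accessibility, initial volume | time $e^{cT}$ |
| Level-guided sampling (Theorem 3.5) | none | accessibility, initial volume | all time |

## 2 Preliminary

We study the sampled-data system

$$x_{t+1}=F(x_t,u_t),\qquad u_t\in\mathcal U\subset\mathbb R^m,$$

with $F$ Borel. The safe set $\mathcal X\subset\mathbb R^n$ is a bounded Borel set of positive measure. We write $\mathrm{Vol}$ for Lebesgue measure normalized by $\mathrm{Vol}(\mathcal X)=1$. A probability measure $\pi$ on $\mathcal U$ serves as the prior for sampling.

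**Definition 2.1 (Spreading plant).** The plant is *$(N,C)$-spreading*, with $C\ge1$, if independent inputs of law $\pi$ give

$$\Pr(x_1,\dots,x_N\in\mathcal X,\ x_N\in E)\le C\,\mathrm{Vol}(E)\tag{1}$$

for every $x_0\in\mathcal X$ and every Borel $E\subset\mathcal X$.

Theorem 3.3 also uses a bound on volume compression: for some $C'\ge1$ and all Borel $E\subset\mathcal X$,

$$(\mathrm{Vol}\otimes\pi)\{(x,u):F(x,u)\in E\}\le C'\,\mathrm{Vol}(E).\tag{2}$$

**Proposition 2.2 (Accessibility implies spreading).** *Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be real analytic with $D_xF$ everywhere invertible. Let $\mathcal U$ be compact and let $\pi$ have a bounded density. Suppose that the plant is accessible, meaning that the states reachable from each point of $\overline{\mathcal X}$ contain a nonempty open set. Then (1) and (2) hold for some $N,C,C'$.*

**Remark 2.3.** Invertibility is automatic when $F$ is the flow of a differential equation under a held input. The plant may be non-affine, may have a single input, and need not be controllable.

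**Problem Definition.** Constraints and costs are encoded in a Borel *weight* $g:\mathcal X\times\mathcal U\to[0,1]$ that vanishes when $x^+=F(x,u)\notin\mathcal X$. A step is *admissible* if $g>0$. The discrete-time form of the guidance in [1], with a tolerance $\beta>0$, is

$$g(x,u)=\mathbb 1_{\{x^+\in\mathcal X\}}\ \mathbb 1_{\{V(x^+)\le(1-\lambda)V(x)+\beta\}}\ e^{-q(x,u)/\gamma}.\tag{3}$$

Here $V\ge0$ is any Borel function, $q\ge0$ is the cost, $\gamma>0$ is the temperature and $0<\lambda<1$. Every admissible trajectory then satisfies

$$x_t\in\mathcal X,\qquad V(x_t)\le(1-\lambda)^tV(x_0)+\beta/\lambda.\tag{4}$$

So the whole problem is to remain admissible. Soft Lyapunov penalties and constraints between sampling instants can also be put into $g$.

**Challenges in Optimization-based Methods.** A longer horizon does not repair optimization. Take

$$x^+=2x+u,\qquad\mathcal X=[-2,2],\qquad\mathcal U=[-1,1],\qquad q=2-x^+.\tag{5}$$

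Since $x^+-1\ge2(x-1)$, every safe $T$-step plan has $x_k\le1+2^{k-T}$. From $0$, the unique optimal plan has $x_1=1$ and attains these bounds for $k\ge2$. From $1$, it attains all of them. Exact MPC therefore moves

$$0\to1\to1+2^{1-T}.$$

From the last state every plan has $x_T\ge3$. Feasibility is lost after two steps for every $T$, although the plant is controllable and starts at a safe equilibrium. This raises the question:

> *Does sampling a plan, instead of optimizing it, give recursive feasibility when no valid certificate is available?*

## 3 Method

We first define the sampler, then build a certificate from its partition function, and then state the guarantees.

### 3.1 Probabilistic Formulation and Trajectory Sampling

Define

$$K\varphi(x)=\int g(x,u)\,\varphi(F(x,u))\,\pi(du),\qquad Z_T=K^T1,\qquad W_T=-\log Z_T.$$

Thus $Z_T(x)$ is the mean of $\prod_{t<T}g(x_t,u_t)$ over random plans from $x$. The target distribution on plans has density $\prod_{t<T}g(x_t,u_t)/Z_T(x)$ with respect to $\pi^{\otimes T}$. Its first input has law

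$$p_T(du\mid x)=\frac{g(x,u)\,Z_{T-1}(F(x,u))}{Z_T(x)}\,\pi(du).\tag{6}$$

**Definition 3.1 (Faithful sampler).** Let $\kappa\ge1$. A controller is a *$\kappa$-faithful sampler of horizon $T$* if, whenever $Z_T(x_t)>0$, the conditional law of $u_t$ given the past is at most $\kappa\,p_T(\cdot\mid x_t)$. Its *failure time* is

$$\tau=\inf\{t:Z_T(x_t)=0\}.$$

Almost surely all steps taken before $\tau$ are admissible, so for the weight (3), the bounds (4) hold for $t\le\tau$.

Exact sampling has $\kappa=1$. Rejection sampling implements it with $1/Z_T(x_t)$ rollouts on average. Larger $\kappa$ allows history dependence and missed modes. It also allows drawing $\kappa$ exact samples and selecting one by any rule.

### 3.2 Certificate Construction via Sampled Trajectories

A set $E\subset\mathcal X$ is *$N$-step invariant* if from each of its points some admissible $N$-step plan ends in $E$. Each of its points then has an infinite admissible trajectory.

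For any randomized controller, define the regularized cost

$$\mathcal J_L=\mathbb E\sum_{t<L}-\log g(x_t,u_t)+\mathrm{KL}\big(\mathrm{law}(u_0,\dots,u_{L-1})\,\big\|\,\pi^{\otimes L}\big).$$

Let $\mathcal J^\star$ be the infimum of $\limsup_L\mathcal J_L/L$ over all controllers started at $x_0$. Jensen's inequality gives

$$W_L(x_0)\le\mathcal J_L.\tag{7}$$

**Level-Guided Sampling.** Let $T$ be a multiple of $N$, let $\ell>0$ and let $0<\delta\le\frac12$. Put

$$\psi=\sum_{j=0}^{T/N}e^{\ell Nj}Z_{Nj},\qquad\psi_v=\psi\,\mathbb 1_{\{\psi\ge e^v\}}.$$

Start with the level $v=\lfloor\log\psi(x_0)\rfloor$, and repeat the following at the current state $x$.

1. While $K^N\psi_v(x)<(1-\delta)e^{-\ell N}\psi(x)$, decrease $v$ by one.
2. Sample and apply $N$ inputs whose density with respect to $\pi^{\otimes N}$ is proportional to $\psi_v(x_N)\prod_{t<N}g(x_t,u_t)$.

This controller never looks more than $T+N$ steps ahead.

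### 3.3 Theoretical Results

In Theorems 3.2–3.5 the plant is $(N,C)$-spreading and the weight $g$ is arbitrary. Proofs are in Appendix C.

**Theorem 3.2 (Safety and Stability for an Arbitrary Certificate).** *For every $\ell>0$ and $\kappa\ge1$ there are $M,c>0$, depending only on $(N,C,\ell,\kappa)$, with the following property. If $W_T(x_0)\le\ell T$, then every $\kappa$-faithful sampler of horizon $T$ satisfies*

$$\Pr(\tau\le L)\le MLe^{-cT}\qquad\text{for all }L\ge1.$$

*More precisely, outside an event of probability at most $MLe^{-cT}$, one has $Z_T(x_t)\ge e^{-2\ell T}/M$ for all $t\le L$.*

The hypothesis concerns a single number, which can be estimated by rollouts from $x_0$. By (7), it holds for all $T$, with one $\ell$, as soon as some policy with bounded input densities and bounded stage costs remains admissible forever. That policy need not be known. A horizon $O(\log(L/\eta))$ then gives failure probability at most $\eta$, and on the event above rejection sampling needs $\mathrm{poly}(L/\eta)$ expected rollouts per step.

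**Theorem 3.3 (Amplification of an Almost Valid Certificate).** *Assume also (2). Let $0<p\le1$, and suppose that the violation set $\Omega=\{x:Z_1(x)<p\}$ has volume at most $\epsilon$. There is $M=M(N,C,C',p,\kappa)$ such that, outside a set of initial states of volume at most $M\epsilon$, every $\kappa$-faithful sampler satisfies*

$$\Pr(\tau\le L)\le ML\,(M\epsilon)^{\lfloor T/N\rfloor}\qquad\text{for all }T,L\ge1.$$

For the weight (3) with $q=0$, the set $\Omega$ consists of the states at which less than a fraction $p$ of the inputs satisfy the CLBF conditions.

**Theorem 3.4 (An Exact Barrier from Sampled Trajectories).** *For every $\ell>0$ there are $T_0,\Gamma$, depending only on $(N,C,\ell)$, with the following property. Let $T\ge T_0$, and let $W$ be any Borel function on $\mathcal X$ with*

$$|W-\min(W_T,3\ell T)|\le\Delta<\ell T.$$

*Then $\{W\le v\}$ is $N$-step invariant for all $v\le2\ell T$ outside a set of levels of Lebesgue measure at most $\Gamma e^{2\Delta}$.*

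The range of levels grows with $T$, while the bound on the exceptional set does not. The fitting error $\Delta$ need not be small.

**Theorem 3.5 (Almost Sure Guarantees for All Time).** *Let $Z_T(x_0)>0$, put $\ell=W_T(x_0)/T+\delta$, and suppose that*

$$T\ge8Ce^{\ell N}/\delta^2.$$

*Then level-guided sampling runs forever, almost surely takes only admissible steps, and satisfies*

$$\limsup_{L\to\infty}\mathcal J_L/L\le W_T(x_0)/T+3\delta.$$

*If $\mathcal J^\star<\infty$, then for all large multiples $T$ of $N$ the hypotheses hold and the right side is at most $\mathcal J^\star+4\delta$.*

The constant $C$ is typically exponential in $n$, and Section 4 shows that the horizon must in general grow with it. Convexity removes this dependence.

Let $F(x,u)=Ax+Bu$, let $\mathcal X$ and $\mathcal U$ be convex bodies symmetric about the origin, and let $\pi$ be uniform. Choose $N$ and $D\ge1$ such that:

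- $B\mathcal U\subset D\mathcal X$;
- every point of $\mathcal X/D$ can be steered to $0$, and reached from $0$, in $N$ steps with states in $\mathcal X$ and inputs in $\mathcal U$.

Every controllable pair admits such a $D$ with $N=n$. Let $\mathcal V$ be the set of states having an infinite trajectory in $\mathcal X$ with inputs in $\mathcal U$.

**Theorem 3.6 (Polynomial Horizon for Linear Plants).** *In this setting, suppose that $g\ge e^{-Q}$ whenever $x^+\in\mathcal X$, and let $x_0\in(1-\zeta_0)\mathcal V$ with $0<\zeta_0<1$. Every $\kappa$-faithful sampler satisfies*

$$\Pr(\tau\le L)\le L\,2^{-(T-T_1)/N},$$

*where $T_1$ is bounded by a universal polynomial in $n,m,N,D,Q,\log\kappa$ and $\log(1/\zeta_0)$.*

The cost here may be nonconvex and discontinuous.

**Connection to Almost Lyapunov Theory.** Almost Lyapunov theory asks that a certificate fail on few states. Sampling produces a certificate that fails on few *levels*, much as in Sard's theorem.

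The reason has two parts. First, adding a step to the horizon raises $W_T$ by a bounded amount wherever $W_T=O(T)$. Second, the level bands of $W_T$ are disjoint, so some band of width proportional to $T$ has small volume. Random plans rarely linger in a set of small volume. To cross that band, the sampler must therefore accept a likelihood factor that is exponentially small in its width.

## 4 Sharpness

We examine the limits of these results through five questions. In (2) and (3) below the plant is $x^+=u$, with $\mathcal X=\mathcal U=[0,1]$ and uniform prior, so $N=C=C'=1$. The weight is the indicator of the listed moves, and sampling is exact.

(1) *Does sampling outperform optimization?* Yes. Theorem 3.6 applies to example (5) with $N=1$, $D=4$ and $Q=4/\gamma$. At every positive temperature the sampler survives for a time at least of order $2^T$, while exact MPC survives for two steps.

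(2) *Can Theorem 3.2 be improved beyond exponential order?* No. Let $v_j=2^{-j-1}$. Take disjoint sets $E_1,\dots,E_T$ of volumes $v_1,\dots,v_T$, and $H_1,\dots,H_T$ of volume $v_{T+1}$ each. Write $E_{T+1}=H_1$. Allow the moves $E_j\to E_j\cup E_{j+1}$ for $j\le T$, and $H_i\to H_{i+1}$ for $i<T$.

For $j\le T$ we have $v_j^T\le Z_T\le(2v_j)^T$ on $E_j$. Plans that move first to $E_{j+1}$ have total weight at least $v_{j+1}^T$, so each step advances with probability at least $4^{-T}$. Also $Z_T=0$ on $H_1$. Hence from $E_1$ we have $W_T\le T\log4$ and $\mathbb E\tau\le T4^T$.

(3) *Is the power of $\epsilon$ in Theorem 3.3 optimal?* Yes, for $N=1$. Let $\epsilon\le\frac12$, take disjoint sets $H_1,\dots,H_T$ of volume $\epsilon/T$ each, and let $G$ be the rest. Allow $G\to G\cup H_1$ and $H_i\to H_{i+1}$ for $i<T$. For $p=\frac12$, the violation set has volume at most $\epsilon$. From every point of $G$, $\Pr(\tau=1)\ge(\epsilon/T)^T$.

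(4) *Is a horizon of the size in Theorem 3.5 needed?* Yes, for $N=1$ and fixed $\delta$. Take $x^+=x+u$ on $[0,1]$, with $\pi$ uniform on $[0,1/C]$. For $T\ge C$, allow only safe steps with $u\in[\frac1{2T},\frac1T]$. Then $W_T(0)=T\log(2T/C)$, which is at most $\ell T$ whenever $T\le Ce^\ell/2$. Yet no infinite admissible trajectory exists.

(5) *Can spreading be dropped?* No. For $x^+=x/2$ on $[0,1]$ and $g=\mathbb 1_{\{x^+\ge2^{-T}\}}$, we have $Z_T(1)=1$, but $\tau=1$.

## 5 Conclusion

For accessible plants, sampling constrained trajectories gives recursive feasibility without a valid certificate, a terminal set or structural assumptions on the cost. The partition function supplies the barrier, and the horizon amplifies whatever validity the learned certificate has.

Some limitations remain. The results are in discrete time, and stability holds up to the tolerance $\beta$, on which $\ell$ and $p$ depend. Outside Theorem 3.6 the constants are too large to certify the short horizons used in [1]. Theorem 3.5 assumes exact evaluation of its finite-horizon integrals. Finally, we analyze receding-horizon samplers dominated by the target distribution. We do not prove that the weighted averages returned by Monte Carlo score ascent have this property.

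## References

[1] X. Cheng, X. Tang, Y. Yang. Safe and stable control via Lyapunov-guided diffusion models. arXiv:2509.25375, 2025.

[2] D. Mayne, J. Rawlings, C. Rao, P. Scokaert. Constrained model predictive control: stability and optimality. *Automatica*, 2000.

[3] J. Löfberg. Oops! I cannot do it again: testing for recursive feasibility in MPC. *Automatica*, 2012.

[4] A. Boccia, L. Grüne, K. Worthmann. Stability and feasibility of state constrained MPC without stabilizing terminal constraints. *Systems & Control Letters*, 2014.

[5] T. Faulwasser, L. Grüne, M. Müller. Economic nonlinear model predictive control. *Foundations and Trends in Systems and Control*, 2018.

[6] C. Dawson, Z. Qin, S. Gao, C. Fan. Safe nonlinear control using robust neural Lyapunov-barrier functions. *CoRL*, 2021.

[7] S. Liu, D. Liberzon, V. Zharnitsky. Almost Lyapunov functions for nonlinear systems. *Automatica*, 2020.

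[8] N. Boffi, S. Tu, N. Matni, J.-J. Slotine, V. Sindhwani. Learning stability certificates from data. *CoRL*, 2020.

[9] H. Kappen. Path integrals and symmetry breaking for optimal control theory. *J. Stat. Mech.*, 2005.

[10] E. Todorov. Efficient computation of optimal actions. *PNAS*, 2009.

[11] C. Pan, Z. Yi, G. Shi, G. Qu. Model-based diffusion for trajectory optimization. *NeurIPS*, 2024.

[12] S. Shi. Control-Gibbs distribution: sampling for optimal control and diverse actions. arXiv:2611.17034, 2026.

[13] Reducing the sample complexity of sampling-based control via horizon splitting. arXiv:2612.09522, 2026.

[14] N. Champagnat, D. Villemonais. Exponential convergence to quasi-stationary distribution and Q-process. *Probab. Theory Related Fields*, 2016.

[15] A. Wissner-Gross, C. Freer. Causal entropic forces. *Phys. Rev. Lett.*, 2013.

[16] S. Heim, A. von Rohr, S. Trimpe, A. Badri-Spröwitz. A learnable safety measure. *CoRL*, 2019.

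[17] Controlled reach-avoid set computation for discrete-time polynomial systems via convex optimization. arXiv:2506.06679, 2025.

[18] S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[19] A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 1999.

## A Notation

| Notation | Meaning |
|---|---|
| $N,C$ | spreading time and constant |
| $T,L$ | planning horizon and length of the run |
| $K(x,dy)$ | kernel of the operator $K$ |
| $K_E\varphi$ | $K(\mathbb 1_E\varphi)$ |
| $Z_T,W_T$ | partition function and its negative logarithm |
| $\kappa,\tau$ | faithfulness constant and failure time |

## B Preliminaries

Since $g\le1$, we have $0\le Z_{t+1}\le Z_t\le1$. By (1), for Borel $\varphi\ge0$ and $E\subset\mathcal X$,

$$K^N\varphi\le C\int\varphi\,d\mathrm{Vol},\qquad K_E^j1\le(C\,\mathrm{Vol}(E))^{\lfloor j/N\rfloor}.\tag{8}$$

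If $\theta\ge1$ and $C\theta^N\mathrm{Vol}(E)\le\frac12$, then grouping terms in blocks of $N$ gives

$$\sum_{j\ge1}\theta^j\,\|K_E^{j-1}1\|_\infty\le2N\theta^N.\tag{9}$$

By (6), a $\kappa$-faithful sampler satisfies, for $t<\tau$,

$$\Pr(x_{t+1}\in dy\mid\text{past})\le\kappa\,K(x_t,dy)\,\frac{Z_{T-1}(y)}{Z_T(x_t)}.\tag{10}$$

We use three classical facts.

- **Ville's inequality.** A nonnegative supermartingale satisfies $\Pr(\sup_jY_j\ge a)\le\mathbb EY_0/a$.
- **Sublevel estimate** [19]. If $r\ge1$ and $|h^{(r)}|\ge b>0$ on an interval, then $\{|h|\le s\}$ has length at most $c_r(s/b)^{1/r}$ in that interval.
- **Brunn's theorem.** A surjective linear image in $\mathbb R^n$ of the uniform law on a convex body in $\mathbb R^d$, $d>n$, has a density $f$ with $f^{1/(d-n)}$ concave on its support.

**Proof of Proposition 2.2.** The map $(x,u)\mapsto(F(x,u),u)$ is a local diffeomorphism. A finite cover of $\overline{\mathcal X}\times\mathcal U$ and a change of variables give (2).

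For (1), let $F_k(x,\mathbf u)$ be the $k$-step endpoint map and put $d_k=\det(D_{\mathbf u}F_k\,D_{\mathbf u}F_k^\top)$.

*Step 1: one block.* By accessibility and Sard's theorem, for each $x\in\overline{\mathcal X}$ some $d_k(x,\cdot)$ is not identically zero. This persists for larger $k$, because $D_xF$ is invertible, and it is an open condition in $x$. So one $k$ works on a compact neighborhood $\mathcal X'$ of $\overline{\mathcal X}$.

Fix a compact neighborhood $\mathcal U'$ of $\mathcal U$. By analyticity, at each point of $\mathcal X'\times\mathcal U'^k$ either $d_k$ or one of its directional derivatives in $\mathbf u$, of some finite order, is nonzero. It stays bounded away from zero nearby. The sublevel estimate, Fubini's theorem and a finite cover give $\alpha>0$ such that

$$\mathrm{Leb}\{\mathbf u\in\mathcal U'^k:d_k(x,\mathbf u)\le s\}=O(s^\alpha)\quad\text{uniformly in }x\in\mathcal X'.$$

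*Step 2: many blocks.* Take $N=jk$ with $\alpha j>2n$. From now on, implied constants are independent of $x_0\in\mathcal X$. Put

$$w(\mathbf u)=\prod_{t<N}\chi_1(u_t)\chi_2(x_{t+1}),$$

where the smooth nonnegative cutoffs equal one on $\mathcal U$ and $\mathcal X$ and are supported in $\mathcal U'$ and $\mathcal X'$, respectively. It suffices to bound the density of the image of $w\,d\mathbf u$ under $F_N$.

The Gram matrix of $F_N$ is a sum of $j$ terms $\Phi P\Phi^\top$. Here $P$ is the Gram matrix of one block, and $\Phi$ is a product of matrices $D_xF$. Hence on $\operatorname{supp}w$, the determinant $d_N$ is at least a constant times the value of $d_k$ on each block. Integrating the blocks from last to first gives

$$\mathrm{Leb}(\operatorname{supp}w\cap\{d_N\le s\})=O(s^{\alpha j}).$$

*Step 3: Fourier decay.* A smooth dyadic partition in the variable $d_N$ writes $w=\sum_{i\ge i_0}w_i$ almost everywhere, with $d_N\asymp2^{-i}$ on $\operatorname{supp}w_i$. For $\xi\ne0$, the vector field

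$$Y=D_{\mathbf u}F_N^\top(D_{\mathbf u}F_N\,D_{\mathbf u}F_N^\top)^{-1}\xi/|\xi|$$

satisfies $Y\cdot\nabla_{\mathbf u}(\xi\cdot F_N)=|\xi|$. On $\operatorname{supp}w_i$, derivatives of order $r$ are $O(2^{i(r+1)})$ for $Y$ and $O(2^{ir})$ for $w_i$.

Integrate by parts $n+1$ times along $Y$. The Fourier transform of the image of $w_i\,d\mathbf u$ is then

$$O\big(2^{-i\alpha j}\min(1,4^i/|\xi|)^{n+1}\big).$$

Its integral over $\xi$ is $O(2^{i(2n-\alpha j)})$, which is summable in $i$. Fourier inversion gives a uniformly bounded density. ∎

## C Theoretical Guarantees

Appendix C.1 controls the effect of extending the horizon. Appendix C.2 proves Theorem 3.2, Appendix C.3 proves Theorems 3.4 and 3.5, and Appendix C.4 proves Theorems 3.3 and 3.6.

### C.1 Extension of Sampled Plans

**Lemma C.1 (Uniform Ratio Bound).** *Given $\ell>0$, put*

$$\Lambda=4Ce^{2\ell N},\qquad T_0=N(\Lambda+1),\qquad R=4e^{\Lambda(2\ell N+2)}.$$

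*If $T\ge T_0$ and $Z_T(x)\ge e^{-\ell T}$, then $Z_{T+N}(x)\ge Z_T(x)/R$.*

*Proof.* Suppose that $Z_{T+N}(x)<Z_T(x)/R$. Let $k=\lfloor T/N\rfloor>\Lambda$ and $t_j=T-jN$. Draw one $T$-step plan from the target distribution at $x$, and let $y_j$ be its state at time $jN$. This is a Markov chain with transitions

$$K^N(y_j,dy)\,Z_{t_{j+1}}(y)/Z_{t_j}(y_j).$$

Since $K^NZ_t=Z_{t+N}$ and $K^N1\le1$, both

$$\frac{Z_{t_j+N}(y_j)}{Z_{t_j}(y_j)}\qquad\text{and}\qquad\frac1{Z_{t_j}(y_j)},\qquad0\le j\le k,$$

are nonnegative supermartingales. They start at values at most $1/R$ and $e^{\ell T}$, respectively. By Ville's inequality, with probability at least $\frac12$ we have $y_j\in E_j$ for all $1\le j\le k$, where

$$E_j=\Big\{y:\ Z_{t_j}(y)\ge\tfrac14e^{-\ell T},\quad Z_{t_j+N}(y)\le\tfrac4RZ_{t_j}(y)\Big\}.$$

Multiplying by $Z_T(x)$ and applying (8) to each block gives

$$\tfrac12e^{-\ell T}\le\prod_{j=1}^kC\,\mathrm{Vol}(E_j).\tag{11}$$

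These sets cannot overlap much. Suppose that $y$ lies in $r\ge1$ of them, and let $t$ be the largest corresponding $t_j$. The nonincreasing sequence $s\mapsto Z_s(y)$ drops by a factor of at least $R/4$ on each of $r-1$ non-overlapping intervals inside $[0,t]$. Thus $\frac14e^{-\ell T}\le(4/R)^{r-1}$.

Integrate the resulting bound on $r$ over $y$, and use $T\le2Nk$:

$$\frac1k\sum_{j=1}^k\mathrm{Vol}(E_j)\le\frac1k+\frac{\ell T+\log4}{k\log(R/4)}<\frac2\Lambda.$$

By (11) and the inequality of arithmetic and geometric means,

$$\tfrac12e^{-2\ell N}\le\big(\tfrac12e^{-\ell T}\big)^{1/k}<\frac{2C}\Lambda=\tfrac12e^{-2\ell N},$$

a contradiction. ∎

### C.2 Exponentially Long Feasibility

**Proof of Theorem 3.2.** Take $T_0,R$ from Lemma C.1 with $4\ell$ in place of $\ell$. We may assume $T\ge T_0+1$, since enlarging $M$ makes the claim trivial for smaller $T$. Put $h=W_{T-1}$ and $\theta=\kappa R$. Then $h(x_0)\le\ell T$.

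*Step 1: a telescoping bound.* If $h(x)\le2\ell T$, then $h(x)\le4\ell(T-1)$, and the lemma gives

$$Z_T(x)\ge Z_{T-1+N}(x)\ge e^{-h(x)}/R.\tag{12}$$

At such a state, (10) bounds the law of the next state by $\theta\,K(x,dy)\,e^{h(x)-h(y)}$.

*Step 2: a band of small volume.* Divide $(\ell T,2\ell T]$ into $k=\lceil2C\theta^N\rceil$ intervals of equal length. For one of them, say $(a,b]$, the set $E=\{a<h\le b\}$ has volume at most $1/k$. So (9) applies to $E$.

*Step 3: crossing the band.* Suppose that $h(x_t)>b$ for some $t\le L$. Consider the first such time and the last earlier visit to $\{h\le a\}$. For some $s<L$ and $j\ge1$,

$$h(x_s)\le a,\qquad x_{s+1},\dots,x_{s+j-1}\in E,\qquad h(x_{s+j})>b.$$

Fix $s$ and $j$, and condition on the past at time $s$. Step 1 applies to each of the $j$ transitions, and the exponential factors telescope to at most $e^{a-b}$. The event therefore has probability at most

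$$\theta^je^{-\ell T/k}\,\|K_E^{j-1}1\|_\infty.$$

Summing with (9) gives $2N\theta^NLe^{-\ell T/k}$. Outside this event, $h(x_t)\le2\ell T$ for all $t\le L$, and (12) gives $Z_T(x_t)\ge e^{-2\ell T}/R$. Take $c=\ell/k$. ∎

### C.3 Almost Sure Guarantees

**Proof of Theorem 3.4.** Take $T_0,R$ from Lemma C.1 with $3\ell$ in place of $\ell$. Suppose that $W(x)\le v\le2\ell T$. Since $\Delta<\ell T$, we have $W_T(x)<3\ell T$ and $W_T(x)\le v+\Delta$. Also $Z_T\le e^{\Delta-W}$ everywhere. Hence

$$e^{-v}\le e^\Delta Z_T(x)\le Re^\Delta K^NZ_T(x)\le Re^{2\Delta}K^N(e^{-W})(x).$$

If no admissible $N$-step plan from $x$ ends in $\{W\le v\}$, only endpoints with $W>v$ contribute to the last term. By (8),

$$I(v):=\int_{\{W>v\}}e^{v-W}\,d\mathrm{Vol}\ \ge\ \frac1{CRe^{2\Delta}}.$$

Fubini's theorem gives $\int_{\mathbb R}I(v)\,dv=1$. The levels satisfying this inequality therefore have measure at most $CRe^{2\Delta}$. Take $\Gamma=CR$. ∎

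**Proof of Theorem 3.5.** Put $\Gamma=Ce^{\ell N}\ge1$. The definition of $\psi$ gives

$$K^N\psi\ge e^{-\ell N}(\psi-1),\qquad\log\psi(x_0)\ge\delta T\ge8\Gamma/\delta.$$

*Step 1: the level drops only finitely often.* At the start of each block, $\psi(x)\ge e^v$, and decreasing $v$ preserves this. Suppose that the level is decreased from a value $v$ with $e^v\ge2/\delta$. Then

$$K^N(\psi-\psi_v)(x)>e^{-\ell N}(\delta\psi(x)-1)\ge\tfrac12\delta e^{v-\ell N}.$$

By (8),

$$\int_{\{\psi<e^v\}}\psi e^{-v}\,d\mathrm{Vol}>\frac\delta{2\Gamma}.$$

The sum of the left side over all integers $v$ is at most $1/(1-e^{-1})<2$. So fewer than $4\Gamma/\delta$ such decreases can ever occur.

Bringing the level below $\log(2/\delta)$ would take more than

$$8\Gamma/\delta-1-\log(2/\delta)\ge6\Gamma/\delta$$

of them. Thus the loop always terminates with a positive normalizer, and every block is almost surely admissible.

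*Step 2: cost.* By the chain rule for relative entropy, a block from $x$ to $y$ contributes to $\mathcal J_L$ the expectation of

$$\log\frac{\psi(y)}{K^N\psi_v(x)}\le\log\psi(y)-\log\psi(x)+\ell N+2\delta.$$

Here we used $-\log(1-\delta)\le2\delta$. The function $\log\psi$ is bounded and $\mathcal J_L$ is nondecreasing in $L$. Summing over blocks gives $\limsup_L\mathcal J_L/L\le\ell+2\delta$.

Finally, (7) gives $\limsup_TW_T(x_0)/T\le\mathcal J^\star$, which proves the last assertion. ∎

### C.4 Amplification and Polynomial Horizons

Fix $\rho\in(0,1]$. Call a Borel set $G$ an *$(a,S,\epsilon)$-core*, where $0<a\le1$, if

$$Z_t\ge a\rho^t\ \text{ on }G\text{ for all }t\ge0,\qquad\mathrm{Vol}(\{Z_S>0\}\setminus G)\le\epsilon.$$

**Lemma C.2.** *Let $G$ be an $(a,S,\epsilon)$-core with $C\epsilon\le\rho^N/2$. Put*

$$R=(S+2N)\rho^{-S-N}/a,\qquad\theta=2\kappa R.$$

*Let $G'$ be an $(a',S',\epsilon')$-core with $C\epsilon'\theta^N\le\frac12$. If $x_0\in G'$ and $T\ge\max(S,S',1)$, then every $\kappa$-faithful sampler satisfies*

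$$\Pr(\tau\le L)\le2N\theta^NL\,\frac{(C\epsilon)^{\lfloor(T-S)/N\rfloor}}{a'\rho^T}.$$

*Proof.* Let $H=\mathcal X\setminus G$. For $i\ge S$, the function $K_H^i1$ vanishes where $Z_S=0$. So (8) gives

$$K_H^j1\le(C\epsilon)^{\lfloor(j-S)/N\rfloor}\qquad(j\ge S).\tag{13}$$

*Step 1: a ratio bound.* Decomposing plans by their last visit to $G$ gives

$$Z_t=\mathbb 1_HK_H^t1+\sum_{j=0}^tK^{t-j}(\mathbb 1_GK_H^j1).$$

Moreover, $Z_{t+1}=K^{t-j}Z_{j+1}\ge a\rho^{j+1}K^{t-j}\mathbb 1_G$. By (13),

$$\sum_{j\ge0}\rho^{-j-1}\|K_H^j1\|_\infty\le(S+2N)\rho^{-S-N}.$$

Taking $t=T-1$ yields

$$Z_{T-1}\le b+RZ_T,\qquad b:=\mathbb 1_HK_H^{T-1}1.\tag{14}$$

*Step 2: the last excursion.* Let $\sigma$ be the first $t\ge1$ with $Z_{T-1}(x_t)>2RZ_T(x_t)$. After every sampled step, $Z_{T-1}>0$ almost surely, so $\sigma\le\tau$. By (14), $Z_{T-1}(x_\sigma)\le2b(x_\sigma)$.

On $\{\sigma\le L\}$, let $s<\sigma$ be the last time with $x_s\in G'$, and put $j=\sigma-s$. The intermediate states lie in $E=\{Z_{S'}>0\}\setminus G'$, and at each of them $Z_{T-1}/Z_T\le2R$.

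For fixed $s$ and $j$, multiplying the bounds (10) shows that this event has probability at most

$$\frac{2\kappa^j(2R)^{j-1}}{a'\rho^T}\,\|K_E^{j-1}Kb\|_\infty\le\frac{\theta^j}{a'\rho^T}\,\|K_E^{j-1}1\|_\infty\,\|K_H^T1\|_\infty.$$

Sum over $s<L$ and $j\ge1$, using (9) and (13). ∎

**Proof of Theorem 3.3.** It suffices to treat $\epsilon\le\epsilon_0(N,C,C',p,\kappa)$, since taking $M\ge1/\epsilon_0$ makes the claim trivial otherwise.

Let $r=\sum_{i<N}K^i\mathbb 1_\Omega$ and $G=\{r\le p^N/4\}$. By (2) and Markov's inequality,

$$\mathrm{Vol}(\mathcal X\setminus G)\le\epsilon_1:=4N(C'/p)^N\epsilon.$$

Since $Z_{i+1}=K^iZ_1\ge p(Z_i-K^i\mathbb 1_\Omega)$, induction gives $Z_N\ge p^N-r$. For small $\epsilon_0$, it follows that

$$K^N\mathbb 1_G\ge\tfrac34p^N-C\epsilon_1\ge\tfrac12p^N\quad\text{on }G.$$

Iterating, and using monotonicity of $Z_t$ in $t$, shows that $G$ is a $(\rho^N,0,\epsilon_1)$-core for $\rho=p/2$. For small $\epsilon_0$, Lemma C.2 applies with $G'=G$. For $x_0\in G$ it gives

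$$\Pr(\tau\le L)\le2N\theta^N\rho^{-2N}L\,(C\epsilon_1\rho^{-N})^{\lfloor T/N\rfloor}.\qquad∎$$

**Proof of Theorem 3.6.** Measure states and inputs in the norms whose unit balls are $\mathcal X$ and $\mathcal U$. By assumption, a state of norm $r$ can be steered to zero in $N$ steps with all states and inputs of norm at most $Dr$.

*Step 1: spreading.* Under uniform inputs, $x_N-A^Nx_0$ has an even density $f$ on a convex body $P\supset\mathcal X/D$. By Brunn's theorem, $f\le f(0)$, and on $P/(mN)$,

$$f\ge f(0)\big(1-\tfrac1{mN}\big)^{mN-n}\ge f(0)/e.$$

If $mN=n$, then $f$ is constant and the same bounds hold. Since $f$ integrates to one, (1) holds with $C=e(mND)^n$.

*Step 2: steering with a margin.* For $0<\zeta\le\frac12$, put $S=N\lceil4D\log(1/\zeta)\rceil$. Let $\mathcal V_S\subset\mathcal X$ be the symmetric convex set of states having a safe $S$-step trajectory. It contains $\mathcal V$ and $\{Z_S>0\}$.

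Let $y=(1-\zeta)z_0$, where $(z_t)$ is such a trajectory, and put

$$s_i=\min\{1,\ \zeta(1+\tfrac1{2D})^i\}.$$

We construct a trajectory from $y$ whose state at time $iN$ is $(1-s_i)z_{iN}$. Split this state as

$$(1-s_{i+1})z_{iN}+(s_{i+1}-s_i)z_{iN}.$$

Over the next $N$ steps, let the first part follow the scaled trajectory and steer the second part to zero. By linearity, all states and inputs have norm at most

$$1-s_{i+1}+D(s_{i+1}-s_i)\le1-\zeta/2.$$

Since $\log(1+\frac1{2D})\ge\frac1{4D}$, the state at time $S$ is zero. Continue with zero inputs.

*Step 3: cores.* Put $\omega=1/(4ND^2)$. At time $t$, add any input perturbation of norm at most $\zeta\omega$ if $t<S$, and at most $\omega$ if $t\ge S$. Cancel its effect over the following $N$ steps.

A perturbation of norm $r$ causes state deviations and corrective inputs of norm at most $D^2r$. The total deviation is therefore at most $\zeta/2$ before time $S$, and at most $\frac12$ afterwards. All these trajectories are admissible.

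Given the past, the inputs used at time $t$ form a subset of $\mathcal U$ of probability $(\zeta\omega)^m$ or $\omega^m$, respectively. Hence

$$Z_t(y)\ge\zeta^{mS}\rho^t,\qquad\rho:=e^{-Q}\omega^m.$$

Also $\mathrm{Vol}(\mathcal V_S\setminus(1-\zeta)\mathcal V_S)\le n\zeta$. So $(1-\zeta)\mathcal V_S$ is a $(\zeta^{mS},S,n\zeta)$-core.

*Step 4: conclusion.* Apply Lemma C.2 to the cores given by

$$\zeta=\frac{\rho^N}{2nC},\qquad\zeta'=\min\Big\{\zeta_0,\ \frac1{2nC\theta^N}\Big\},$$

where $\theta$ is computed from the first core. The second core contains $x_0$. For $T\ge\max(S,S')$ we obtain

$$\Pr(\tau\le L)\le\frac{2N\theta^N}{a'\rho^{S+N}}\,L\,2^{-\lfloor(T-S)/N\rfloor}.$$

The quantities $\log C$, $\log(1/\rho)$, $\log(1/\zeta)$, $S$, $\log\theta$, $\log(1/\zeta')$, $S'$ and $\log(1/a')$ are, in this order, bounded by polynomials in the stated parameters. The prefactor can therefore be absorbed into a polynomially bounded $T_1\ge\max(S,S')$. For $T<T_1$ the claimed bound is trivial. ∎
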